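# What Does Coupling Learn? CP-GAN Training Recovers at Most Two Directions of the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Coupling each generated sample with a true sample gives GAN training a global Lyapunov function when the discriminator is linear, and it lets collapsed samples separate. A Lyapunov function, however, does not say where training ends. We ask how much of the data these dynamics learn, and answer the question for any number of points in any dimension. From every initialization, at most two directions of the data are learned. Almost every trajectory has one of three types: it learns no direction and converges exponentially, it learns one and converges at a universal polynomial rate, or it learns two and cycles forever. On the line, every data set can be recovered exactly from total mode collapse, and at small scale recovery has a sharp threshold. In every higher dimension, recovery has probability zero.

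## 1 Introduction

The training dynamics of GANs are well understood near an equilibrium, but there are few models in which one can follow them from an arbitrary initial point. The standard one is the Dirac-GAN of Mescheder et al. (2018), with one data point on the line and a linear discriminator. Its zero-sum dynamics cycle, while its non-saturating dynamics converge very slowly.

The CPGAN paper (Anonymous) extends this model to $n$ points in $\mathbb R^d$. It shows that JS-GAN and WGAN-GP with linear discriminators never separate generated points that coincide. It then studies CP-GAN, whose loss compares the score of each generated point with that of a paired true point. For this loss it finds a global Lyapunov function and, when $d=1$, proves convergence to the set of equilibria. That set only constrains the *mean* of the generated points. It is therefore open whether the points, once separated, go to the right places.

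The coupled loss is the relativistic loss of Jolicoeur-Martineau (2019). Sun et al. (2020) analyze its landscape with an optimal discriminator. Huang et al. (2024) show that its zero-sum dynamics need not converge and that gradient penalties give local convergence. For other losses, Becker et al. (2022) find stable bad equilibria with kernel discriminators, and Wang et al. (2019) find convergent and oscillating phases in a high-dimensional scaling limit. To our knowledge, the limits of the coupled dynamics have not been determined even for two points on the line.

**Our contributions.** We ask in how many directions the generated points acquire the shape of the data.

- We prove that the answer is at most two, for all $n$, all $d$ and every initialization. For almost every initialization, the answer also determines whether training converges and at what rate.
- For $d=1$, we prove that every data set can be recovered from total collapse, and we find the sharp recovery threshold at small scale. For $d\ge2$, almost no initialization recovers the data, even up to reordering.
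- We prove that every equilibrium is stable. This corrects Claim 5.3 of the CPGAN paper, which asserts that the undesired ones are unstable.
- We extend the classification to all smooth concave coupled losses with positive slope and nonzero curvature at the origin.

All results concern continuous-time, full-batch training with fixed pairs and a linear discriminator, as in the CPGAN analysis.

**Outline.** Section 2 sets up the problem. Section 3 treats stability and data on the line, and Section 4 gives the classification. The proofs are in the appendices.

## 2 Problem and Notation

### 2.1 Coupling GAN with a Linear Discriminator

Let $n\ge2$. The data are $x_1,\dots,x_n\in\mathbb R^d$, the generated points are $y_1,\dots,y_n$, and the discriminator is $f(x)=w^Tx$. Write $\delta_i=y_i-x_i$, $u_i=w^T\delta_i$ and $\sigma(u)=1/(1+e^{-u})$. The non-saturating CP-GAN dynamics, Eq. (9) of the CPGAN paper, are
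$$
\dot w=-\sum_{i=1}^n\sigma(u_i)\delta_i,\qquad \dot\delta_i=\sigma(-u_i)\,w. \tag{1}
$$
The equations are linear in the vectors $w,\delta_i$ with time-dependent scalar coefficients. Hence the space $H=\operatorname{span}(w,\delta_1,\dots,\delta_n)$ is constant in time. Orthogonally to $H$ there is no error to correct.

**Definition 2.1** *A vector $z\in H$ is a learned direction if $z^T(\delta_i(t)-\delta_j(t))\to0$ for all $i,j$. The dimension of the space of learned directions is denoted by $\ell$. A trajectory recovers the data if $\delta_i(t)\to0$ for all $i$.*

Along a learned direction, the generated points become a translate of the data.

### 2.2 Mean Error and Shape Error

Let $\Delta=[\delta_1,\dots,\delta_n]$, and let the columns of $Q\in\mathbb R^{n\times(n-1)}$ be an orthonormal basis of $\mathbf 1^\perp$. We split the error into a mean part $p=\Delta\mathbf 1/\sqrt n$ and a shape part $D=\Delta Q$. The state is the matrix $\Theta=[w,p,D]$. With $|\cdot|$ the Euclidean or Frobenius norm, define
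$$
E=|w|^2+|p|^2,\qquad S=|D|^2=\sum_i|\delta_i-\bar\delta|^2 .
$$
The known Lyapunov function is $(E+S)/2$.

Let $s$ be the vector with entries $s_i=\sigma(u_i)-\frac12$, and put $\kappa=\mathbf 1^Ts/\sqrt n$, $k=Q^Ts$ and $\omega=\sqrt n/2$. Then Eq. (1) reads
$$
\dot w=-(\omega+\kappa)p-Dk,\qquad \dot p=(\omega-\kappa)w,\qquad \dot D=-wk^T. \tag{2}
$$
Its linear part is the rotation $\Theta R=[-\omega p,\omega w,0]$, where $R$ is a constant skew-symmetric matrix.

The equilibria are the states with $E=0$. There is a second family of special solutions. Suppose that
$$
w\perp p,\qquad |w|=|p|>0,\qquad D^Tw=D^Tp=0 . \tag{3}
$$
Then all $u_i$ vanish along $\Theta e^{tR}$, so this curve solves Eq. (2). We call it a *circular orbit*. On it, the generated cloud is translated rigidly around a circle with period $4\pi/\sqrt n$.

## 3 Analysis of Equilibria and of Data on the Line

### 3.1 CP-GAN Has No Unstable Equilibrium

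The two parts of the Lyapunov function decrease separately, and the first limits how far the second can fall.

**Claim 3.1** *The following hold in every dimension.*

*(i) Both $E$ and $S$ are non-increasing, and $S(t)\ge S(0)-(n-1)E(0)$.*

*(ii) $D(t)$ has a limit $D_\infty$, and $|D(t')-D(t)|\le C\sqrt{E(t)}$ for $t'\ge t$. Here $C$ depends only on $n$ and on a bound for $|\Theta(0)|$. In particular, every equilibrium is Lyapunov stable.*

The conflict with Claim 5.3 of the CPGAN paper comes from one Jacobian entry. For $d=1$ and $w=0$ we have $\partial\dot w/\partial w=-\frac14\sum_i\delta_i^2$, whereas the proof there takes this entry to be positive.

### 3.2 CP-GAN Can Recover Data on the Line

By Claim 3.1, the shape changes only while the pair $(w,p)$ oscillates. The shape error in turn damps the oscillation. Recovery depends on which of the two is exhausted first. Write $E_0=E(0)$, $S_0=S(0)$ and $S_\infty=|D_\infty|^2$.

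**Proposition 1** *Let $d=1$.*

*(i) Suppose $E_0,S_0>0$ and $r=E_0+S_0$ is sufficiently small. Then*
$$
\sqrt{S_\infty/S_0}=\max\Big\{0,\;1-\frac{E_0}{2S_0}\Big\}+O(r).
$$
*The data are recovered exactly if $E_0\ge(2+Cr)S_0$, and are not recovered if $E_0\le(2-Cr)S_0$. The constants depend only on $n$.*

*(ii) For any data and any initial points with $y_i(0)\le x_i$ for all $i$, the data are recovered whenever $w(0)$ is sufficiently large.*

For example, start with $w=0$ and all generated points at one location. At small scale, training succeeds when that location is *more* than $\sqrt2$ standard deviations from the data mean, and fails when it is closer. By (ii), total collapse can be undone for data of any scale.

## 4 Analysis in General Dimension

### 4.1 CP-GAN Learns at Most Two Directions

The discriminator is free to turn, so one might expect it to correct the directions one after another. Our main result rules this out, however large the initial energy is.

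**Theorem 1** *Consider Eq. (1) with $n\ge2$ and $d\ge1$.*

*(i) Every trajectory converges to an equilibrium or to a circular orbit, and has $\ell\le2$.*

*(ii) Outside a Lebesgue null set of initial states, the trajectory has one of the following types.*

| Type | $\ell$ | Limit | Rate |
|---|---|---|---|
| 0 | $0$ | equilibrium with $D_\infty\neq0$ | exponential |
| 1 | $1$ | equilibrium | $tE(t)\to8$ |
| 2 | $2$ | circular orbit | exponential |

*(iii) If $n>d$, Types 0 and 1 each occur on a nonempty open set. If $d\ge2$, so does Type 2. If $d>n$, every initial state of full rank has Type 2.*

**Corollary 4.1** *(i) If all generated points start at one location and the data do not lie in an affine plane, then the data are not recovered, whatever $w(0)$ is.*

*(ii) Fix any data in dimension $d\ge2$. For almost every initialization, $(y_1,\dots,y_n)$ converges neither to $(x_1,\dots,x_n)$ nor to any reordering of it.*

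To see where the number two comes from, note that every generated point moves parallel to $w$. Late in training, $w$ stays close to the plane of $w$ and $p$ during each oscillation. The difficulty is that this plane could drift through many directions over infinite time. We show that, after rescaling by $\sqrt t$, the decaying part of the state asymptotically follows the gradient flow of a quartic polynomial. Its critical points have rank at most two, and those of rank two are saddles. A separate inequality shows that no direction decays fast enough to be missed by this rescaling.

### 4.2 Discussions of Partial Progress and Other Losses

The number $\ell$ counts only the directions that are learned exactly. At small scale and with the discriminator initialized at zero, even partial progress is restricted.

**Claim 4.1** *Fix $p_0,D_0$ and let $\Theta(0)=\varepsilon[0,p_0,D_0]$. As $\varepsilon\to0$, uniformly in $t\ge0$,*
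$$
\varepsilon^{-2}D(t)D(t)^T\succeq D_0D_0^T-p_0p_0^T-o(1)I .
$$

Thus, to leading order, the error variance never falls below its initial value in any direction orthogonal to the initial mean error.

Changing the loss does not remove the obstruction. For a general coupled loss $h$, the discriminator ascends $\sum_ih(-u_i)$ and the non-saturating generator ascends $\sum_ih(u_i)$. CP-GAN is the case $h=\log\sigma$.

**Claim 4.2** *Parts (i) and (ii) of Theorem 1 hold for every smooth concave $h$ with $h'(0)>0>h''(0)$, with the constant $8$ replaced by $2/|h''(0)|$.*

## References

Anonymous. CPGAN: Towards a better global landscape of GANs. Manuscript under double-blind review.

S. Arora, N. Cohen, and E. Hazan. On the optimization of deep networks: Implicit acceleration by overparameterization. *ICML*, 2018.

E. Becker, P. Pandit, S. Rangan, and A. K. Fletcher. Instability and local minima in GAN training with kernel discriminators. arXiv:2208.09938, 2022.

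S.-Z. Huang and P. Takáč. Convergence in gradient-like systems which are asymptotically autonomous and analytic. *Nonlinear Analysis*, 46, 2001.

Y. Huang, A. Gokaslan, V. Kuleshov, and J. Tompkin. The GAN is dead; long live the GAN! A modern GAN baseline. *NeurIPS*, 2024.

A. Jolicoeur-Martineau. The relativistic discriminator: a key element missing from standard GAN. *ICLR*, 2019.

S. Łojasiewicz. Une propriété topologique des sous-ensembles analytiques réels. In *Les Équations aux Dérivées Partielles*, CNRS, 1963.

L. Mescheder, A. Geiger, and S. Nowozin. Which training methods for GANs do actually converge? *ICML*, 2018.

I. Panageas, G. Piliouras, and X. Wang. First-order methods almost always avoid saddle points: The case of vanishing step-sizes. *NeurIPS*, 2019.

J. A. Sanders, F. Verhulst, and J. Murdock. *Averaging Methods in Nonlinear Dynamical Systems*. Springer, 2007.

R. Sun, T. Fang, and A. Schwing. Towards a better global loss landscape of GANs. *NeurIPS*, 2020.

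C. Villani. *Hypocoercivity*. Memoirs of the AMS, 2009.

C. Wang, H. Hu, and Y. M. Lu. A solvable high-dimensional model of GAN. *NeurIPS*, 2019.

## A Proofs in Section 3.1

In this appendix, the positive constants $c,C$ depend only on $n$ and on a bound for $|\Theta(0)|$. We write $f\asymp g$ for $cg\le f\le Cg$. Define
$$
\alpha=w^Tp,\quad a=D^Tw,\quad \beta=\tfrac12(|p|^2-|w|^2),\quad b=D^Tp .
$$
The vector $u=(u_i)$ has coordinates $(\alpha,a)$ in the orthonormal basis $[\mathbf 1/\sqrt n,Q]$, and we identify the two. Put $v=(\beta,b)$ and $U=(u,v)$. Since $\sigma-\frac12$ is odd,
$$
(\kappa,k)=\tfrac14(\alpha,a)+O(|u|^3). \tag{4}
$$

### A.1 Proof of Claim 3.1(i)

Let $J=\sum_iu_is_i=\kappa\alpha+a^Tk\ge0$. Eq. (2) gives
$$
\dot S=-2a^Tk=-\frac1n\sum_{i,j}(u_i-u_j)(s_i-s_j)\le0,\qquad \dot E=\dot S-4\kappa\alpha . \tag{5}
$$
As $|s_i|$ is an increasing function of $|u_i|$, we have $|u_is_j|+|u_js_i|\le u_is_i+u_js_j$. Summing over pairs gives $n\kappa\alpha=\sum_{i,j}u_is_j\ge J-(n-1)J$. Therefore
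$$
\dot E=-2J-2\kappa\alpha\le-\frac{4J}{n},\qquad \dot S=-2J+2\kappa\alpha\ge-\frac{4(n-1)J}{n}\ge(n-1)\dot E .
$$
This proves (i). In particular trajectories are bounded, so $J\asymp|u|^2$ and
$$
-\dot E\asymp|u|^2 . \tag{6}
$$

### A.2 A Dichotomy, and Proof of Claim 3.1(ii)

**Lemma 1** *Suppose $E(0)>0$. For all $t$,*
$$
\int_t^\infty|U|^2\le CE(t),\qquad \int_t^\infty\sqrt E\,|U|\le C\sqrt{E(t)} . \tag{7}
$$
*Moreover, either (a) $E=O(1/t)$, or (b) $E$ has a positive limit and $U$ decays exponentially. Case (b) holds if $|U(0)|\le cE(0)$ for a suitable $c$.*

**Proof.** We add small cross terms to the natural energies, as is standard for damped oscillators (see Villani, 2009). By uniqueness of solutions, $E(t)>0$ for all $t$. Differentiating gives
$$
\begin{aligned}
\dot\alpha&=-2\omega\beta-\kappa E-b^Tk,&\dot\beta&=2\omega\alpha+a^Tk,\\
\dot a&=-(\omega+\kappa)b-(|w|^2I+D^TD)k,\qquad&\dot b&=(\omega-\kappa)a-\alpha k .
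\end{aligned}
$$
Using Eq. (4) and $|w|^2=E/2-\beta$, we obtain
$$
\dot u=-\Omega v-\Gamma u+O(|u||U|),\qquad \dot v=\Omega u+O(|u||U|), \tag{8}
$$
where $\Omega=\operatorname{diag}(2\omega,\omega I)$ and $\Gamma=\operatorname{diag}(\frac E4,\frac E8I+\frac14D^TD)$. Note that $\frac E8I\preceq\Gamma\preceq CI$ and $|U|^2\le CE$.

*First energy.* Eq. (8) implies $\frac d{dt}u^Tv\le-\frac\omega2|v|^2+C|u|^2$. By Eq. (6), for a small constant $\mu>0$ the function $E_1=E+\mu u^Tv$ satisfies
$$
E_1\asymp E,\qquad \dot E_1\le-c|U|^2 . \tag{9}
$$
This gives the first bound in Eq. (7).

*Second energy.* Let $N=|U|^2+\mu Eu^Tv$. Then
$$
\dot N=-2u^T\Gamma u+\mu E\,(u^T\Omega u-v^T\Omega v-v^T\Gamma u)+O(|U|^3).
$$
We have $Eu^T\Omega u\le Cu^T\Gamma u$ and $|v^T\Gamma u|\le\frac\omega2|v|^2+Cu^T\Gamma u$. For small $\mu$ it follows that $N\asymp|U|^2$ and $\dot N\le-cEN+CN^{3/2}$.

Put $q=N/E^2$. By Eq. (6), $\dot E/E\ge-CqE$. Hence there is a constant $q_*>0$ such that
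$$
q\le q_*\quad\Longrightarrow\quad \dot N\le-cEN\ \text{ and }\ \dot q\le-cEq .
$$

Suppose $q(t_0)\le q_*$. Then $q\le q_*$ from $t_0$ on, and $\dot E/E\ge C\dot q$. So $E\asymp E(t_0)$ on $[t_0,\infty)$ and $N$ decays exponentially, which is case (b). For $t\ge t_0$, integrating $E\sqrt N\le-C\frac d{dt}\sqrt N$ gives
$$
\int_t^\infty\sqrt E\,|U|\le C\sqrt{N(t)/E(t)}\le C\sqrt{E(t)}.
$$

While $q>q_*$ we have $|U|\ge cE$. Eq. (9) then gives $\sqrt E\,|U|\le C|U|^2/\sqrt E\le-C\frac d{dt}\sqrt{E_1}$, which completes the proof of Eq. (7). If $q>q_*$ forever, then $\dot E_1\le-cE_1^2$, which gives case (a). $\square$

Since $|\dot D|\le C\sqrt E\,|U|$, Claim 3.1(ii) follows from Eq. (7). $\square$

## B Proof of Proposition 1

When $d=1$ we have $\alpha^2+\beta^2=E^2/4$, so case (b) of Lemma 1 is impossible. Thus $E\to0$, and recovery is equivalent to $S_\infty=0$.

### B.1 The Threshold

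The sets $\{E=0\}$ and $\{S=0\}$ are invariant, so $E$ and $S$ stay positive. Put $m=E+S\le r$ and write $(w,p)=\sqrt E(\cos\theta,\sin\theta)$. We have $|u|^2\le Em$. Also $|k|\le|a|/4$, because $\sigma$ is $\frac14$-Lipschitz. Eq. (2) therefore gives $\dot\theta=\omega+O(m)$.

In Eq. (5) we have $s_i-s_j=(u_i-u_j)(\frac14+O(|u|^2))$. Hence
$$
\frac{\dot S}S=-\frac E4(1+\cos2\theta)+O(Em),\qquad
\frac{\dot E}E=-\frac S4(1+\cos2\theta)-\frac E8(1-\cos4\theta)+O(m^2).
$$
To remove the oscillating terms, set
$$
\hat S=S\exp\frac{E\sin2\theta}{8\omega},\qquad \hat E=E\exp\Big(\frac{S\sin2\theta}{8\omega}-\frac{E\sin4\theta}{32\omega}\Big).
$$
Then
$$
\frac d{dt}\log\hat S=-\frac{\hat E}4(1+O(r)),\qquad \frac d{dt}\log\hat E=-\Big(\frac{\hat S}4+\frac{\hat E}8\Big)(1+O(r)).
$$
Use $\lambda=\log(\hat S(0)/\hat S)$ as time. The ratio $\chi=\hat E/\hat S$ starts at $\chi_0=(1+O(r))E_0/S_0$ and obeys
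$$
\frac{d\chi}{d\lambda}=\frac\chi2-1+O(r)(1+\chi).
$$
Choose $C_1$ so that, for small $r$, the right side is positive whenever $\chi\ge2+C_1r$. If $\chi$ is ever in this range, it stays there, and $E\to0$ forces $S_\infty=0$. Until it enters the range, integration gives
$$
(\chi-2)e^{-\lambda/2}=\chi_0-2+O(r). \tag{10}
$$
So the range can be reached only if $\chi_0\ge2-O(r)$.

If the range is never reached, the left side of Eq. (10) tends to $-2(S_\infty/\hat S(0))^{1/2}$. Indeed, $\chi\to0$ when $S_\infty>0$, and $\lambda\to\infty$ when $S_\infty=0$. Thus $\sqrt{S_\infty/S_0}=1-\chi_0/2+O(r)$. The two cases together prove (i). $\square$

### B.2 Recovery of Arbitrary Data

Let $W=w(0)>1$, and let $t_1$ be the first time at which $w=1$. On $[0,t_1]$ the $\delta_i$ increase and keep their order. Each negative $\delta_i$ contributes at most $1$ to $\dot w$. So once $\delta_{\max}\ge4n$, we have $\dot w\le-1$ and $\dot\delta_{\max}\le we^{-w}$. It follows that $\delta_{\max}\le4n+\int_0^\infty we^{-w}dw$. Thus the $\delta_i$ and $\dot w$ are bounded on $[0,t_1]$, uniformly in $W$.

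For large $W$ we therefore have $t_1>1$ and $W/2\le w\le2W$ on $[0,1]$. In this interval a negative $\delta_i$ has speed at least $W/4$. Any $\delta_i\ge W^{-1/2}$ has speed at most $2We^{-\sqrt W/2}$. Hence $\delta_i(1)\to0$ as $W\to\infty$, and $S(t_1)\le S(1)\to0$.

The states at time $t_1$ thus approach a compact set $\{w=1,\ |p|\le C,\ D=0\}$. A trajectory starting in this set has $S\equiv0$ and $0<E\to0$. It enters the open set where $E>3S$ and $E+S$ is small, and there recovery holds by (i). By continuous dependence on the initial state, recovery holds on a neighborhood of the compact set. This proves (ii). $\square$

## C Proof of Theorem 1

The proof has six steps. Step 1 treats case (b) of Lemma 1. Steps 2–4 treat case (a) and complete part (i). Steps 5 and 6 prove parts (ii) and (iii). Constants may now depend on the trajectory and on the chosen coordinates.

We will use $\ell=\dim H-\operatorname{rank}D_\infty$ and $\dim H=\operatorname{rank}\Theta(t)$. An equilibrium has $\ell=0$, so we assume $E(0)>0$.

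### C.1 Step 1: Trajectories That Keep Oscillating

Eq. (2) has the form $\dot\Theta=\Theta(R+B(t))$, where $B$ has zero diagonal and $|B|\le C|u|$. Hence $\Theta(t)=\Theta(0)\Phi(t)e^{tR}$, where $\Phi(0)=I$ and $\dot\Phi=\Phi e^{tR}Be^{-tR}$. The coefficient matrix is traceless, so $\det\Phi\equiv1$.

In case (b), $B$ decays exponentially, so $\Phi$ converges exponentially to an invertible matrix. Thus $\Theta(t)=\Theta_\infty e^{tR}+O(e^{-ct})$ with $\operatorname{rank}\Theta_\infty=\dim H$. The state $\Theta_\infty$ has $E>0$ and $U=0$, which is Eq. (3). Its rank is therefore $2+\operatorname{rank}D_\infty$, and the trajectory has Type 2.

### C.2 Step 2: No Direction Decays Faster than $t^{-1/2}$

**Lemma 2** *Every nonzero singular value of $\Theta(t)$ is at least $c(1+t)^{-1/2}$.*

**Proof.** Work inside $H$, where $G=\Theta\Theta^T$ is invertible. Eqs. (2) and (4) give $\dot G=-2(zw^T+wz^T)$ with
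$$
z=\kappa p+Dk=\tfrac14(G-ww^T)w+\Theta\vartheta,\qquad|\vartheta|\le C|u|^3 .
$$
Consequently
$$
\frac d{dt}\operatorname{tr}G^{-1}=4w^TG^{-2}z=w^TG^{-1}w-|w|^2|G^{-1}w|^2+4(G^{-1}w)^TG^{-1}\Theta\vartheta .
$$
The first term is at most $1$, since $G\succeq ww^T$. Also $|G^{-1}w|^2\le|G^{-1}\Theta|^2=\operatorname{tr}G^{-1}$. So the derivative is at most $1+C|u|^3\operatorname{tr}G^{-1}$. By Eq. (7), $|u|^3$ is integrable, and Grönwall's inequality gives $\operatorname{tr}G^{-1}\le C(1+t)$. $\square$

### C.3 Step 3: A Normal Form near an Equilibrium

**Coordinates.** Fix a $d\times(n-1)$ matrix $P_*$ of rank $\rho$, and let $P$ range over the nearby matrices of rank $\rho$. Choose $L,M,K$, depending smoothly on $P$, whose columns are orthonormal bases of $\ker P^T$, $\operatorname{range}P$ and $\ker P$ respectively. The normal space at $P$ to the manifold of rank-$\rho$ matrices consists of the matrices $L\tilde DK^T$. By the tubular neighborhood theorem,
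$$
D=P+L\tilde DK^T,\qquad w=L\tilde w+M\hat w,\qquad p=L\tilde p+M\hat p
$$
defines smooth coordinates $\xi=[\tilde w,\tilde p,\tilde D]$, $\eta=[\hat w,\hat p]$ and $P$ near $[0,0,P_*]$. Some blocks may be empty.

Call a smooth function of $(\xi,\eta,P)$ a *remainder*, written $\mathcal R$, if it is $O(|\xi|^4+|\xi||\eta|+|\eta|^2)$. We have
$$
a=K\tilde D^T\tilde w+P^TM\hat w,\qquad \alpha=\tilde w^T\tilde p+\hat w^T\hat p,\qquad Da=L\tilde D\tilde D^T\tilde w+PP^TM\hat w .
$$
In particular $u=O(|\xi|^2+|\eta|)$, so every smooth term of order $|u|^2$ is a remainder.

Eqs. (2) and (4) now give $\dot D=-\frac14L\tilde w\tilde w^T\tilde DK^T+\mathcal R$. The first term lies in the normal space at $P$, so it moves only the coordinate $\tilde D$. Hence $\dot P,\dot L,\dot M,\dot K$ are remainders, and projecting Eq. (2) yields
$$
\dot\xi=\xi R-\nabla\Psi(\xi)+\mathcal R,\qquad \dot\eta=\Lambda(P)\eta+\mathcal R,\qquad\dot P=\mathcal R . \tag{11}
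$$
Here $R$ again rotates the first two columns, and
$$
\Psi(\xi)=\tfrac18\big((\tilde w^T\tilde p)^2+|\tilde D^T\tilde w|^2\big),\qquad
\Lambda(P)\eta=\big[-\omega\hat p-\tfrac14M^TPP^TM\hat w,\ \omega\hat w\big].
$$
The eigenvalues $\nu$ of $\Lambda(P)$ solve $\nu^2+\frac\gamma4\nu+\omega^2=0$, where $\gamma>0$ is an eigenvalue of $M^TPP^TM$. They have negative real parts. We fix an inner-product norm $\|\cdot\|$ in which $\dot\eta=\Lambda(P)\eta$ contracts at a uniform rate for $P$ near $P_*$.

**Rescaling.** Put $\psi=\sqrt t\,\xi e^{-tR}$ and $\zeta=t^{3/2}\eta$. By Taylor's formula, a remainder is a sum of monomials of the types $\xi^4$, $\xi\eta$ and $\eta^2$ with smooth coefficients. It is therefore $O(t^{-2})$ in the $C^1$ norm on bounded sets of $(\psi,\zeta,P)$. With $\Psi_t(\psi)=\Psi(\psi e^{tR})$, we get
$$
\dot\psi=t^{-1}\big(\tfrac12\psi-\nabla\Psi_t(\psi)\big)+O(t^{-3/2}).
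$$

Let $\bar\Psi$ be the mean of the periodic family $\Psi_t$. We make the usual averaging substitution (Sanders et al., 2007),
$$
\varphi=\psi+\frac1t\int_0^t(\nabla\Psi_{t'}-\nabla\bar\Psi)(\psi)\,dt' .
$$
The integral, taken with $\psi$ held fixed, is periodic in $t$ and polynomial in $\psi$. For large $t$ this is therefore a change of coordinates on any given bounded set. It cancels the oscillating term and leaves
$$
\dot\varphi=-\frac1t\nabla F(\varphi)+O(t^{-3/2}),\qquad\dot\zeta=\Lambda(P)\zeta+O(t^{-1/2}),\qquad\dot P=O(t^{-2}), \tag{12}
$$
where $F=\bar\Psi-\frac14|\varphi|^2$. All errors are again in $C^1$ on bounded sets.

To compute $F$, write $\varphi=[Z,V]$, where $Z$ holds the first two columns, and set $A=ZZ^T$ and $\Sigma=VV^T$. Averaging over rotations of $Z$ gives
$$
F=\frac{2\operatorname{tr}A^2-(\operatorname{tr}A)^2}{64}+\frac{\operatorname{tr}(A\Sigma)}{16}-\frac{\operatorname{tr}A+\operatorname{tr}\Sigma}4 . \tag{13}
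$$

**Lemma 3** *Let $\rho<d$. Every critical point of $F$ has rank at most two. The Hessian there has a negative eigenvalue, unless $V=0$, $\operatorname{rank}Z=1$ and $|Z|^2=8$.*

**Proof.** The critical point equations are
$$
AV=4V,\qquad\big(2A+2\Sigma-(\operatorname{tr}A+8)I\big)Z=0 .
$$
The first puts the range of $V$ inside that of $Z$, so the rank is at most two.

Suppose $V\neq0$. Then $\operatorname{tr}(A\Sigma)=4|V|^2>0$. The function $(s_1,s_2)\mapsto F([\sqrt{s_1}Z,\sqrt{s_2}V])$ is quadratic, with a positive $s_1s_2$ coefficient and no $s_2^2$ term. Its Hessian at the critical point $(1,1)$ is thus indefinite.

Suppose $V=0$. Each nonzero eigenvalue of $A$ equals $(\operatorname{tr}A+8)/2$. Two such eigenvalues would sum to more than $\operatorname{tr}A$. So either $A$ has rank one and trace $8$, or $\varphi=0$, where the Hessian is $-\frac12I$. $\square$

### C.4 Step 4: Trajectories That Stop Oscillating

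In case (a) the state tends to $[0,0,D_\infty]$. Apply Step 3 with $P_*=D_\infty$. Claim 3.1(ii) gives $\xi=O(t^{-1/2})$. Eq. (11) then gives $\frac d{dt}\|\eta\|\le-c\|\eta\|+Ct^{-2}$ for large $t$, so $\eta=O(t^{-2})$. Thus $\varphi$ is bounded and $\zeta\to0$.

We show that $\varphi$ converges, using the standard argument for perturbed gradient flows (cf. Huang & Takáč, 2001). The inequality of Łojasiewicz (1963) states that, given a polynomial $F$, a compact set and a number $F_*$, there are $\theta\in[\frac12,1)$ and $C$ with $|F-F_*|^\theta\le C|\nabla F|$ at all points of the set where $F$ is sufficiently close to $F_*$.

Let $\tau=\log t$ and $g=|\nabla F(\varphi)|+e^{-\tau/2}$. By Eq. (12), $|d\varphi/d\tau|\le Cg$. For large $C_1$, the function $\mathcal F=F(\varphi)+C_1e^{-\tau}$ satisfies $d\mathcal F/d\tau\le-cg^2$, so it decreases to a limit $F_*$. For large $\tau$ we have $(\mathcal F-F_*)^\theta\le Cg$, and hence
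$$
\frac d{d\tau}(\mathcal F-F_*)^{1-\theta}\le-cg .
$$
So $g$ is integrable, and $\varphi$ converges to a critical point $\varphi_\infty$.

In the orthonormal frames of Step 3,
$$
\Theta=\begin{pmatrix}\xi&0\\ \eta&\hat P\end{pmatrix},
$$
where $\hat P$ is a $\rho\times\rho$ matrix with bounded inverse. Up to $O(t^{-2})$, the singular values of $\Theta$ are those of $\hat P$ and $\xi$. So $\rho$ of them stay away from zero, exactly $\operatorname{rank}\varphi_\infty$ have order $t^{-1/2}$, and the rest are $o(t^{-1/2})$. By Lemma 2, the rest are zero. Therefore
$$
\ell=\operatorname{rank}\varphi_\infty .
$$
This is zero if $\rho=d$, and at most two otherwise by Lemma 3. Part (i) is proved.

### C.5 Step 5: Saddles Attract a Null Set

Suppose first that $\rho=d$. Then $|U|^2\ge|a|^2+|b|^2\ge cE$ for large $t$. By Eq. (9) and Claim 3.1(ii), the convergence is exponential, and we have Type 0.

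If $\rho<d$ and $\varphi_\infty$ is one of the exceptional points of Lemma 3, then $\ell=1$ and $tE\to8$, which is Type 1.

In every remaining case, $\nabla^2F(\varphi_\infty)$ has a negative eigenvalue. We show that these trajectories fill a null set. The argument is the invariant-cone form of saddle avoidance (cf. Panageas et al., 2019), adapted to the extra variables in Eq. (12).

Fix such a critical point $\varphi_*$. Let $\mathcal U$ be the sum of the negative eigenspaces of its Hessian, with eigenvalues at most $-\mu<0$. Take a small closed neighborhood $\mathcal N$ of $(\varphi_*,0,P_*)$ that is convex in local coordinates.

Consider two solutions that stay in $\mathcal N$ for $t\ge T$. Let $g_+,g_-,g_\zeta,g_P$ be the norms of their differences in $\mathcal U$, $\mathcal U^\perp$, $\zeta$ and $P$, using $\|\cdot\|$ for $\zeta$. Fix $\epsilon>0$. If $\mathcal N$ is small and $T$ is large, then in the cone $\max(g_-,g_\zeta,g_P)\le g_+$, Eq. (12) gives
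$$
\dot g_+\ge\frac{\mu-\epsilon}tg_+,\qquad \dot g_-,\ \dot g_P\le\frac\epsilon tg_+,\qquad\dot g_\zeta\le-cg_\zeta+\epsilon g_+ .
$$
For $\epsilon<\min(\mu/2,c)$, a nonzero difference cannot leave the cone through any face. Inside the cone, $g_+$ grows at least as fast as $t^{\mu/2}$, which is impossible in $\mathcal N$.

Hence the closed set of states at time $T$ whose solutions stay in $\mathcal N$ meets each translate of $\mathcal U$ at most once. By Fubini's theorem it is null. So is its preimage at time $0$, since the flow and the coordinate changes are diffeomorphisms.

For each $\rho$, countably many charts from Step 3 cover the rank-$\rho$ matrices. In each chart, the interiors of countably many sets $\mathcal N$ cover all the points $(\varphi_*,0,P_*)$ in question. By Step 4, each remaining trajectory stays in one of them from some integer time $T$ on. A countable union of null sets is null, which proves (ii).

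### C.6 Step 6: All Three Types Occur

*Type 0.* If $n>d$, there is an equilibrium with $\operatorname{rank}D=d$. By stability, nearby trajectories have $\operatorname{rank}D_\infty=d$. They have $\ell=0$, and so Type 0 by Steps 1 and 5.

*Type 1.* Take $P_*$ of rank $d-1$. Now $A$ and $\Sigma$ are scalars, and
$$
F+1=\frac{(A-8)^2}{64}+\frac{\Sigma(A-4)}{16}.
$$
So $F$ is strictly larger near the circle $\{A=8,\Sigma=0\}$ than on it. Start at a large time $T$ with $\varphi$ close to this circle, $\|\zeta\|<1$, and $P$ close to $P_*$. These conditions define an open set.

By Eq. (12), as long as $\varphi$ stays in a fixed small neighborhood of the circle, $\|\zeta\|$ cannot cross $1$, $P$ moves by $O(1/T)$, and $F$ increases by at most $O(T^{-1/2})$. So $\varphi$ never leaves that neighborhood. By Step 4 it converges to a critical point there, which must lie on the circle. This is Type 1. Eq. (1) is autonomous, so the starting time is irrelevant.

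*Type 2.* If $d\ge2$, there are states satisfying Eq. (3). All nearby states have $|U|\le cE$, so they have Type 2 by Lemma 1 and Step 1.

Finally, suppose $\operatorname{rank}\Theta(0)=n+1$. Since $\det\Phi\equiv1$, the positive quantity $\det(\Theta^T\Theta)$ is conserved. It vanishes at every equilibrium, so case (a) is impossible. $\square$

### C.7 Proof of Corollary 4.1

Recovery requires $\ell=\dim H$. In (i), the space $H$ contains all the differences $x_i-x_j$, so $\dim H\ge3$ and recovery is impossible.

In (ii), almost every initial state has $\dim H\ge2$. Recovery would then mean convergence to an equilibrium with $\ell\ge2$, which happens only on a null set.

Any other reordering corresponds to an equilibrium with a fixed $D_*\ne0$. Rotations of $\mathbb R^d$, acting on $\Theta$, preserve the dynamics and Lebesgue measure. For $d\ge2$, the matrix $D_*$ has infinitely many distinct rotations. Their basins are disjoint and have equal measure in each ball about the origin, so each basin is null. There are only finitely many reorderings. $\square$

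## D Technical Details of Section 4.2

### D.1 Proof of Claim 4.1

Consider $X=DD^T-ww^T-pp^T$, the analogue of the balancedness invariant of linear networks (Arora et al., 2018). It is unchanged by $e^{tR}$, and $DD^T\succeq X$.

The matrix $\varepsilon^{-1}\Theta e^{-tR}$ moves with velocity $-\varepsilon^2\nabla\Psi_t+O(\varepsilon^6)$, where $\Psi_t$ is as in Step 3 with $\rho=0$. Fix $T$. By first-order periodic averaging (Sanders et al., 2007), on $[0,T/\varepsilon^2]$ this matrix is within $O_T(\varepsilon^2)$ of $\bar\Theta(\varepsilon^2t)$, where $\bar\Theta'=-\nabla\bar\Psi(\bar\Theta)$ and $\bar\Theta(0)=[0,p_0,D_0]$.

By Eq. (13), the first column of $\bar\Theta$ stays zero, and
$$
\bar p'=-\tfrac1{16}|\bar p|^2\bar p-\tfrac18\bar D\bar D^T\bar p,\qquad\bar D'=-\tfrac18\bar p\bar p^T\bar D .
$$
Hence $\bar X'=\frac18|\bar p|^2\bar p\bar p^T\succeq0$ and $|\bar p(T)|^2\le8/T$. This proves the claim up to time $T/\varepsilon^2$.

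For later times, Eq. (2) gives $\dot X=2\kappa(pw^T+wp^T)$. By Eq. (7), the remaining variation of $X$ is at most
$$
C\int_{T/\varepsilon^2}^\infty E|U|\le CE(T/\varepsilon^2)\le C\varepsilon^2\big(8/T+o(1)\big),
$$
with $C$ independent of $T$ and $\varepsilon$. Let $\varepsilon\to0$ and then $T\to\infty$. $\square$

### D.2 Proof of Claim 4.2

The dynamics are Eq. (1) with $\sigma(u)$ replaced by the non-decreasing function $h'(-u)$. Multiply time by $2h'(0)$ and the state by $(2|h''(0)|/h'(0))^{1/2}$. This function then becomes $\frac12+s(u)+j(u)$, where $s$ is odd and non-decreasing with $s'(0)=\frac14$, and $j$ is even with $j(u)=O(u^2)$. The rescaling multiplies $tE$ by $4|h''(0)|$, which accounts for the constant.

Define $\kappa,k$ from $s$ as before. The even part $j$ adds to $B(t)$ a skew-symmetric matrix of size $O(|u|^2)$. It therefore does not change the formula for $\dot G$. Taking the trace of that formula gives $\frac d{dt}(E+S)=-4\sum_iu_is(u_i)$. So the trajectory is bounded and $u$ is square integrable. Since $\dot u$ is bounded, $u\to0$.

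Now $\dot E=-\alpha^2-\frac12|a|^2+O(|u|^3)$, so Eq. (6) holds from some time on. The extra $O(|u|^2)$ terms are absorbed by the errors in Eq. (8) and by the remainders in Eq. (11). From that time on, Lemma 1, Claim 3.1(ii) and Steps 1–5 therefore apply without change. $\square$
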